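# Exact Coarse Gradients and Global Convergence of Blended Descent for Fully Quantized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully quantized networks are trained with the coarse gradient, which back-propagation produces when a proxy replaces the vanishing derivative of the activation. Yin et al. introduced this notion together with blended coarse gradient descent (BCGD) and asked how it is related to the loss. We give an exact answer for binarized two-layer networks of any width, on any training set with binary inputs, with ties broken at random. The change of the training loss under one weight flip equals the trapezoid rule applied to the clipped straight-through gradient. The identity also holds for tree networks of any depth, and for all feed-forward networks without weight sharing after a change in the backward pass.

We then determine, for every coarse gradient, the limiting law of BCGD with Gaussian gradient noise and learning rate $c/\sqrt{\log t}$. There is a sharp threshold for $c$ that does not depend on the network or the data. Above it, the trapezoid identity makes the last iterate converge in probability to the global minimizers of the quantized training loss. Without blending this fails for every bounded, non-summable learning rate. No teacher network, Gaussian input or overparameterization is assumed.

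## 1 Introduction

Quantizing weights and activations reduces the cost of a neural network, but it turns training into the minimization of a piecewise constant function over a finite set. Two devices make this workable. First, a straight-through proxy replaces the derivative of the activation in back-propagation [3, 8]. Following [19], we call the result the coarse gradient. Second, the coarse gradient at the quantized weights is accumulated in a float copy of the weights, as in BinaryConnect (BC) [4]. The BCGD method of Yin et al. [19] adds a small pull of the float weights toward their quantization. Essentially the same term has since been used to dampen oscillations [14] and to train language models [16].

The existing guarantees are much narrower than this practice. The sufficient descent property in [19] requires the true gradient of a smooth loss. The coarse gradient is analyzed in [18, 19] for one filter, real weights and infinitely many Gaussian samples. With quantized weights, Long et al. [12] show that the optimum is visited infinitely often under a condition on the teacher. Jeong et al. [9] recover a planted binary filter from finitely many Gaussian samples. Eamaz [5] proves exact fitting for wide networks with rounded activations and real weights, and compares quantized weights with the best real last layer. For blending, Tabesh et al. [16] prove stationarity when the quantizer is Lipschitz. Li et al. [10] explain the success of BC by an analogy with annealing. To our knowledge, no straight-through method has been shown to find the best quantized network on arbitrary data.

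We return to the question of [19] on the relation between the coarse gradient and the objective, and we ask what blending achieves. There are three contributions.

1. **The coarse gradient is an exact discrete gradient.** For a class containing binarized two-layer networks and tree networks, it satisfies
$$f(w')-f(w)=\tfrac12\langle g(w)+g(w'),\,w'-w\rangle$$
whenever $w,w'$ differ by one level in one weight. Here $f$ is the finite-sample training loss of the quantized network (Theorem 1).

2. **Blending gives sufficient descent in this loss.** No smoothness is needed, and the required amount of blending is set by the curvature along single weights (Theorem 2).

3. **With noise, blending gives global convergence.** Every coarse gradient defines a potential, and the law of the last BCGD iterate is a Gibbs law for it up to bounded factors (Theorem 3). For a discrete gradient the potential is the loss (Corollary 1). Both ingredients are needed: the identity (Proposition 1) and the blending (Proposition 2).

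The global result is asymptotic and gives no polynomial running time. None can be expected, since the problems covered include Max-Cut.

Several ideas come from other work. The term discrete gradient is from geometric integration [13]. The trapezoid rule was used to improve straight-through estimators for categorical variables in [11], and flip differences were used for stochastic binary networks in [15]. The jump rates that we obtain resemble the locally balanced proposals of Zanella [20]. They also resemble the sampler of Zhang et al. [21], which is asymptotically unbiased for quadratic energies. Logarithmic schedules and spanning-tree potentials are classical [6, 7]. Descent of a smooth loss across grid cells is studied in [17].

Section 2 proves the identity, Section 3 treats BCGD without noise, and Section 4 contains the global analysis. Proofs are in the appendix.

**Notations.** The weights take values in a grid $\mathcal G$ of at least two equally spaced points with spacing $\Delta$, and $\mathcal Q=\mathcal G^n$. Midpoints between consecutive grid points are *thresholds*. The map $\mathrm{proj}_{\mathcal Q}$ rounds each coordinate to a nearest level, and its preimages are *cells*. We call $w,w'\in\mathcal Q$ *neighbors*, written $w\sim w'$, if they differ by $\Delta$ in one coordinate and agree elsewhere. The standard normal tail is $\bar\Phi$. We write $A\asymp B$ if $A/B$ is bounded above and below by positive constants. Constants may depend on everything except time.

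## 2 Activation Quantization and Discrete Gradients

**Definition.** A map $g:\mathcal Q\to\mathbb R^n$ is a *discrete gradient* of $f:\mathcal Q\to\mathbb R$ if
$$f(w')-f(w)=\tfrac12\langle g(w)+g(w'),\,w'-w\rangle\qquad\text{for all }w\sim w'.\tag{1}$$

Consider a feed-forward network without weight sharing. Hidden unit $k$ and output $o$ compute
$$s_k=b_k+\sum_i w_{ki}h_i,\qquad h_k=\sigma_k(s_k),\qquad y_o=\delta\sum_k w_{ok}h_k .$$
The index $i$ runs over the input coordinates and earlier hidden units that feed $k$. The biases $b_k$ and the scale $\delta>0$ are fixed, and all weights lie in $\mathcal G$. A sample with label $u$ has loss $\frac12\|y-u\|^2$. We assume the following.

- The inputs lie in $\{0,\pm1\}$, and a hidden unit that feeds another hidden unit has $\sigma_k=\operatorname{sign}$.
- On every training sample, $s_k\in\Delta\mathbb Z$ for all weights and all values of the hidden units feeding $k$.
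- Each $\sigma_k$ is piecewise constant with finitely many jumps, all in $\Delta\mathbb Z$. At a jump, an independent fair coin selects one of the two one-sided values.

As proxy derivative we take
$$\mu_k'(s)=\frac{\sigma_k(s+)-\sigma_k(s-)}{\Delta}.\tag{2}$$

The main example is a binarized network: inputs, weights and activations are $\pm1$, the biases vanish, and every hidden unit has even fan-in. Then $\Delta=2$ and all $s_k$ are even. On these values (2) equals $1_{\{|s|\le1\}}$, the clipped straight-through estimator of [8], applied to the unnormalized pre-activation.

Back-propagation computes
$$D_k=\delta\sum_o w_{ok}(y_o-u_o)+\sum_{m:\ k\text{ feeds }m}w_{mk}\,\mu_m'(s_m)\,D_m .\tag{3}$$
The sample coarse gradient is $h_i\,\mu_k'(s_k)D_k$ for $w_{ki}$, and $\delta(y_o-u_o)h_k$ for $w_{ok}$. Let $f(w)$ and $g(w)$ be the averages of the loss and of the sample coarse gradient over a finite training set and the coins.

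We also consider *flip propagation*. For each unit $k$ that sits at a jump, it replaces $D_k$ by the difference quotient of the sample loss between the two possible values of $h_k$, with the other coins fixed. This costs one more forward pass per tied unit.

**Theorem 1.** *For every training set, $g$ is a discrete gradient of $f$ in each of the following cases.*

1. *Back-propagation, one hidden layer, and any width and grid.*
2. *Back-propagation, $\mathcal G=\{\pm1\}$, and any depth, provided each hidden unit feeds either only outputs, or one hidden unit and nothing else.*
3. *Flip propagation, and any architecture and grid.*

Case 2 includes two-layer classifiers that end in a sign unit. With $\delta=1$ and labels $\pm1$, $f$ is then twice the training error rate.

**Remark 1.** In case 1 with binary weights and sign activations, the coins are not needed during training. Setting $\operatorname{sign}(0)=0$ leaves the hidden-layer components of $g$ unchanged. It changes the component for $w_{ok}$ by $\delta^2w_{ok}$ times the frequency of ties at $k$. This term is odd in $w_{ok}$ and cancels in (1).

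**Remark 2.** The fan-out condition in case 2 cannot be dropped. Take one sample with $s_1=w+1$, $s_2=s_3=h_1+1$, $y=h_2+h_3$ and $u=0$, with sign activations and the other weights held at $1$. Back-propagation gives zero expected derivative in $w$ at both $w=\pm1$. However, $f(1)=2$ and $f(-1)=3/2$.

Two further families satisfy (1).

**Example 1.** Let $f$ have degree at most two in each single weight, and let $g=\nabla f$. The trapezoid rule is then exact. This covers least squares, deep linear networks and matrix factorization.

**Example 2.** Take the Gaussian model of [19] with filter $w\in\{\pm1\}^n$, any unit teacher $w^*$, and fixed second layers $v,v^*$. By Lemma 3 of [19], the expected coarse gradient is
$$g(w)=A\,w-\frac{\langle v,v^*\rangle}{2\sqrt{2\pi}}\,w^*,$$
where $A$ does not depend on $w$. Since $\langle w+w',w'-w\rangle=0$, this is a discrete gradient of $-\langle v,v^*\rangle\langle w,w^*\rangle/(2\sqrt{2\pi})$. By Lemma 1 of [19], the population loss is a constant plus $\langle v,v^*\rangle/(2\pi)$ times the angle between $w$ and $w^*$. The two functions therefore have the same minimizers.

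## 3 Full Quantization and Sufficient Descent

Write $x^t$ for the float weights. With the grid held fixed, BCGD is
$$x^{t+1}=(1-\rho)x^t+\rho w^t-\eta_t\,(g^t+\tau\xi^t),\qquad w^{t}=\mathrm{proj}_{\mathcal Q}(x^{t}).\tag{4}$$
Here $g^t$ estimates $g(w^t)$, and $\xi^t$ is a standard Gaussian vector independent of the past and of $g^t$. The choice $\tau=0$ is the weight update of [19], and $\rho=0$ is BC. We say that a *jump* occurs at time $t$ if $w^t\ne w^{t-1}$.

In this section $\tau=0$, $g^t=g(w^t)$ and $\eta_t=\rho/\lambda$ for a constant $\lambda>0$. Define the curvature along single weights by
$$L_1=\max_{w\sim w'}\frac{\langle g(w')-g(w),\,w'-w\rangle}{\Delta^2}.$$

**Theorem 2.** *Let $g$ be a discrete gradient of $f$. For all but finitely many $\lambda>\max\{L_1,0\}$ and almost every $x^0$, there is $\rho_0>0$ with the following property. If $0<\rho<\rho_0$, then every jump leads to a neighbor, and*
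$$f(w^{t+1})-f(w^t)\le-\frac{\lambda-L_1}{2}\,\|w^{t+1}-w^t\|^2\qquad\text{for all }t.$$
*In particular, $w^t$ is constant after at most $2(f(w^0)-\min f)/((\lambda-L_1)\Delta^2)$ jumps.*

This extends the sufficient descent property of [19] to the coarse gradient and the quantized loss. For a convex quadratic, $L_1$ is the largest diagonal entry of the Hessian. The condition in [19] involves the largest eigenvalue, which can be $n$ times larger.

The bound on $\lambda$ is sharp. For one binary weight with $g(w)=L_1w$ and $0<\lambda<L_1$, the float weight always moves toward the opposite cell, and jumps never stop.

## 4 Analysis of Global Convergence

Now let $g:\mathcal Q\to\mathbb R^n$ be arbitrary. It may come from any network and any proxy. Fix $\rho\in(0,1]$, $\tau>0$ and $x^0$, and put
$$\eta_t=\frac{c}{\sqrt{\log(t+2)}},\qquad c_*=\frac{\Delta}{\tau}\sqrt{\frac{\rho(2-\rho)}{8}},\qquad \beta_t=\frac{2-\rho}{\tau^2\eta_t}.$$

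We assume that $\|g^t\|$ is bounded by a constant. We also assume that, for some $\epsilon\in(0,1)$, the probability of $\|g^t-g(w^t)\|>t^{-\epsilon}$ decays faster than every power of $t$. This holds for $g^t=g(w^t)$. By Hoeffding's inequality, it also holds for averages of $\lceil (t+1)^{3\epsilon}\rceil$ independent bounded sample coarse gradients.

### 4.1 The Coarse Potential

Consider spanning trees $\mathcal T$ of the neighbor graph on $\mathcal Q$, with all edges directed toward a root. The *coarse potential* is
$$V(w)=\min_{\mathcal T\text{ rooted at }w}\ \sum_{(v\to v')\in\mathcal T}\tfrac12\langle g(v),\,v'-v\rangle .$$

For a loss $f$, the *defect* of a step $v\to v'$ between neighbors is
$$\tfrac12\langle g(v)+g(v'),v'-v\rangle-\big(f(v')-f(v)\big).$$
Let $\mathcal D$ be the largest absolute value of the total defect of a self-avoiding path.

**Lemma 1.** *For all $w,w'\in\mathcal Q$,*
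$$|V(w)-V(w')-f(w)+f(w')|\le\mathcal D.$$
*In particular, $V-f$ is constant if $g$ is a discrete gradient of $f$.*

### 4.2 Convergence of the Last Iterate

The sequence $w^t$ is not a Markov chain, but it is close to one. Between jumps, $x^t$ is an autoregressive process centered near $w^t-\eta_tg(w^t)/\rho$, with standard deviation close to
$$\varsigma_t=\frac{\eta_t\tau}{\sqrt{\rho(2-\rho)}}.$$
Put $\kappa=(c_*/c)^2$ and $\gamma=\kappa\rho/(2-\rho)$, so that
$$\frac{\Delta^2}{8\varsigma_t^2}=\kappa\log(t+2).\tag{5}$$
Let $\mathcal F_r$ be the history up to the computation of $x^r$. The first step is that jumps are rare and isolated.

**Lemma 2.** *The probability of a jump at time $t$ is at most $t^{-\kappa+o(1)}$. Moreover, uniformly in $t/2\le r<r'\le t$,*
$$\mathbb P(\text{the first jump after }r\text{ occurs at }r'\mid\mathcal F_r)\le t^{-\gamma+o(1)}.$$

For $w\sim w'$ define
$$q_t(w,w')=\bar\Phi\!\left(\frac1{\varsigma_t}\Big(\frac\Delta2+\frac{\eta_t}{\rho\Delta}\langle g(w),w'-w\rangle\Big)\right),\tag{6}$$
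and set $q_t(w,w')=0$ for all other pairs $w\neq w'$. For large $t$ these are the off-diagonal entries of an irreducible stochastic matrix $P_t$. Let $p_t$ be the law of $w^t$, written as a row vector.

**Lemma 3.** *There is $\nu\in(0,\kappa)$ such that $p_t=p_{t-1}P_t+O(t^{-\kappa-\nu})$.*

**Lemma 4.** *For $w\sim w'$,*
$$q_t(w,w')\asymp \frac{t^{-\kappa}}{\sqrt{\log t}}\,\exp\Big(-\frac{\beta_t}{2}\langle g(w),w'-w\rangle\Big).$$
*The stationary law of $P_t$ satisfies $\pi_t(w)\asymp e^{-\beta_t(V(w)-\min V)}$.*

The ratio $q_t(w,w')/q_t(w',w)$ involves $g(w)+g(w')$. Thus BCGD applies the trapezoid rule by itself, although each step evaluates the coarse gradient at one point only.

**Theorem 3.** *Let $g$ be any coarse gradient.*

1. *If $c>c_*$, then for every $w\in\mathcal Q$, as $t\to\infty$,*
$$\mathbb P(w^t=w)\asymp e^{-\beta_t(V(w)-\min V)}.$$
2. *If $c<c_*$, then $w^t$ is eventually constant almost surely, and every point of $\mathcal Q$ is its limit with positive probability.*

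Combining this with Lemma 1 gives the main consequence.

**Corollary 1.** *Let $c>c_*$. If $g$ is a discrete gradient of $f$, then*
$$\mathbb P(w^t=w)\asymp e^{-\beta_t(f(w)-\min_{\mathcal Q}f)},\qquad\text{and hence}\qquad \mathbb P\Big(f(w^t)=\min_{\mathcal Q}f\Big)\to1 .$$
*This applies to all networks in Theorem 1, for every training set and every initialization. For an arbitrary coarse gradient, $\mathbb P(f(w^t)\le\min_{\mathcal Q}f+\mathcal D)\to1$.*

In simulated annealing the critical constant depends on the depth of the local minima [7]. Here it does not. The barrier created by blending grows like $\log t$, whereas the barriers of the loss are multiplied only by $\beta_t\asymp\sqrt{\log t}$.

### 4.3 Necessity of the Identity and of Blending

If $g$ is a discrete gradient of $f$, then $g+\zeta$ is a discrete gradient of $f+\langle\zeta,\cdot\rangle$ for every $\zeta\in\mathbb R^n$. Global convergence therefore survives all linear perturbations. For binary weights, this property characterizes (1).

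**Proposition 1.** *Let $\mathcal Q=\{\pm1\}^n$ and $c>c_*$, and suppose that $g$ is not a discrete gradient of $f$. Then there is $\zeta$ such that $f+\langle\zeta,\cdot\rangle$ has a unique minimizer $w^\circ$, while BCGD with $g+\zeta$ satisfies $\mathbb P(w^t=w^\circ)\to0$.*

The next statement extends the fixed point condition for BC in [2] to convergence in probability.

**Proposition 2.** *Let $\rho=0$ and $\tau\ge0$. Let $\eta_t>0$ be any bounded deterministic sequence with $\sum\eta_t=\infty$, and let $g^t$ be bounded with $\mathbb E[g^t\mid\mathcal F_t]=g(w^t)$. If $\mathbb P(w^t=w^\circ)\to1$, then*
$$\langle g(w^\circ),w-w^\circ\rangle\ge0\qquad\text{for all }w\in\mathcal Q.\tag{7}$$

For a convex loss with $g=\nabla f$, condition (7) says that $w^\circ$ is optimal over the convex hull of $\mathcal Q$. So BC can settle at a point only if quantization costs nothing.

The condition already fails for a binarized network with two weights. Take $y=w_2\operatorname{sign}(w_1+1)$ and label $1/2$. The losses at $(1,1)$, $(1,-1)$ and $(-1,\pm1)$ are $1/8$, $9/8$ and $5/8$. At the unique minimizer $g=(0,1/2)$, which violates (7). BC cannot converge to this point under any of the schedules in Proposition 2. BCGD does converge to it, for every $\rho\in(0,1]$ and $c>c_*$.

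## 5 Concluding Remarks

For binarized two-layer and tree networks, the clipped straight-through gradient determines the training loss exactly through the trapezoid rule. Blending turns this identity into monotone descent, and blending with noise turns it into convergence to the best quantized network.

The analysis has clear limits. The global result uses injected isotropic noise and exact or growing batches, and its convergence is very slow. The quantization scales are fixed, and Theorem 1 excludes batch normalization and weight sharing. For plain back-propagation through several fully connected hidden layers, Theorem 3 identifies the limit, but we have no useful bound on the defect $\mathcal D$. Finding one for wide networks is the natural next problem.

## Appendix

### A. Additional Preliminaries

We use the Markov chain tree theorem [1]. The stationary probability of a state $w$ of a finite irreducible chain is proportional to the sum, over spanning trees directed toward $w$, of the product of the transition probabilities along their edges.

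**Lemma 5.** *Let $\sigma$ be an activation as in Section 2, and let $F$ be a real function of its value. Put*
$$\Lambda(s)=\mathbb E\,F(\sigma(s)),\qquad \Gamma(s)=\frac{F(\sigma(s+))-F(\sigma(s-))}{\Delta}.$$
*If $s,s'\in\Delta\mathbb Z$ and $|s'-s|\le\Delta$, then*
$$\Lambda(s')-\Lambda(s)=\tfrac12\big(\Gamma(s)+\Gamma(s')\big)(s'-s).$$

*Proof.* We may assume $s'=s+\Delta$. There is no jump strictly between $s$ and $s'$, so $M:=F(\sigma(s+))=F(\sigma(s'-))$. The coin is fair, so $\Lambda(s)=M-\frac\Delta2\Gamma(s)$ and $\Lambda(s')=M+\frac\Delta2\Gamma(s')$. ∎

The remaining preliminaries concern Section 4. Put $a=1-\rho$, with the convention $0^0=1$, and
$$Y^t=-\tau\sum_{i<t}a^{t-1-i}\eta_i\xi^i,\qquad X^t=x^t-Y^t .$$
Then $X^{t+1}=aX^t+\rho w^t-\eta_tg^t$, so $\|X^t\|$ is bounded by a deterministic constant. If $w^r=\dots=w^{r'-1}=w$ and $k=r'-r$, then (4) gives
$$x^{r'}-w=a^{k}(x^r-w)+\big(Y^{r'}-a^kY^r\big)-\sum_{i=r}^{r'-1}a^{r'-1-i}\eta_ig^i.\tag{8}$$
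The last sum is $O(\eta_r)$, and the first two terms add up to $a^k(X^r-w)+Y^{r'}$.

For $t/2\le r<r'\le t$, the coordinates of $Y^r$ are independent centered Gaussians with variance $(1+o(1))\varsigma_t^2$. The vector $Y^{r'}-a^kY^r$ is independent of $\mathcal F_r$. Its coordinates are independent with variance $(1+o(1))(1-a^{2k})\varsigma_t^2$.

By (5) and the bound $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, a centered Gaussian $G$ with variance at most $(A+o(1))\varsigma_t^2$ satisfies
$$\mathbb P\big(G\ge B\Delta/2-o(1)\big)\le t^{-\kappa B^2/A+o(1)}.\tag{9}$$
This is uniform for $A,B$ in compact subsets of $(0,\infty)$.

Let $N=\lceil\log^2t\rceil$, so that $a^N$ is smaller than every power of $1/t$ for large $t$. For a large constant $C_0$, define
$$\mathcal B_r=\{\|Y^r\|_\infty\ge\Delta/2-C_0\eta_t\}.$$

**Lemma 6.** *Let $t$ be large and $t-N\le r\le t$.*

1. *If a jump occurs at $r$ and none occurs in $(r-N,r)$, then $\mathcal B_r$ holds.*
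2. *$\mathbb P(\mathcal B_r)\le t^{-\kappa+o(1)}$. If $r<t$, then $\mathbb P(\mathcal B_r\cap\mathcal B_t)\le t^{-\kappa-\gamma+o(1)}$.*

*Proof.* 1. By (8) with $k=N$, we have $x^r-w^{r-1}=Y^r+O(\eta_t)$. A jump requires $\|x^r-w^{r-1}\|_\infty\ge\Delta/2$.

2. The first bound is (9) with $A=B=1$ and a union bound over coordinates and signs. On $\mathcal B_r\cap\mathcal B_t$, one of the variables $\pm Y_i^r\pm Y_j^t$ is at least $\Delta-o(1)$. Each has variance at most $(2+2a+o(1))\varsigma_t^2$. So (9) gives the exponent $2\kappa/(1+a)=\kappa+\gamma$. ∎

### B. Proofs

**Proof of Theorem 1.** Identity (1) is preserved by averaging, so we fix one sample. For an output weight and fixed coins, the loss is a quadratic in that weight, and the sample coarse gradient is its derivative. Hence (1) holds for output weights.

Consider a hidden unit $k$. Fix the coins of all units other than $k$ and its descendants. This fixes the values $h_i$ that feed $k$. Let $F_k(v)$ be the expected loss when $h_k$ is clamped to $v$. Define $\Lambda_k,\Gamma_k$ from $F_k$ and $\sigma_k$ as in Lemma 5. We claim that, for every lattice value of $s_k$,
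$$\mathbb E\big[\mu_k'(s_k)D_k\big]=\Gamma_k(s_k).\tag{10}$$

Assume the claim. The expected loss is $\Lambda_k(s_k)$, and the expected coarse gradient for $w_{ki}$ is $h_i\Gamma_k(s_k)$. The functions $\Lambda_k,\Gamma_k$ do not depend on $w_{ki}$. Moving $w_{ki}$ to an adjacent level $w'_{ki}$ changes $s_k$ by $h_i(w_{ki}'-w_{ki})\in\{0,\pm\Delta\}$. Lemma 5 then gives (1).

Away from the jumps of $\sigma_k$, both sides of (10) vanish. At a jump, under flip propagation, (10) follows from (2) and the definition of $D_k$. This proves case 3.

For back-propagation, let $\bar D_k(v)$ be the expectation of $D_k$ when $h_k$ is clamped to $v$. At a jump with one-sided values $v^-,v^+$, claim (10) reads
$$\tfrac12\big(\bar D_k(v^+)+\bar D_k(v^-)\big)(v^+-v^-)=F_k(v^+)-F_k(v^-).\tag{11}$$
We prove (11) by induction from the output. If $k$ feeds only outputs, then $F_k$ is a quadratic and $\bar D_k=F_k'$, so (11) holds. This proves case 1.

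Otherwise $k$ is a sign unit that feeds a single unit $m$, with $w_{mk}=\pm1$ and $\Delta=2$. Let $s^\pm$ be the values of $s_m$ when $h_k=\pm1$, so that $s^+-s^-=2w_{mk}=\pm\Delta$. Since $k$ feeds nothing else, the function $F_m$ does not depend on $h_k$. By (3) and by (10) for $m$,
$$F_k(\pm1)=\Lambda_m(s^\pm),\qquad\bar D_k(\pm1)=w_{mk}\Gamma_m(s^\pm).$$
Lemma 5 now gives
$$F_k(1)-F_k(-1)=\big(\Gamma_m(s^+)+\Gamma_m(s^-)\big)w_{mk}=\bar D_k(1)+\bar D_k(-1),$$
which is (11). ∎

**Proof of Theorem 2.** Define the target $T(w)=w-g(w)/\lambda$, so that
$$x^{t+1}=(1-\rho)x^t+\rho\,T(w^t).$$
Exclude the finitely many $\lambda$ for which some coordinate of some target equals a threshold.

Suppose a segment from the cell of $w$ toward $T(w)$ crosses the facet shared with a neighbor $w'=w+d$. Then $T(w)$ lies beyond this facet, which means $\langle g(w),d\rangle<-\lambda\Delta^2/2$. By (1),
$$f(w')-f(w)=\langle g(w),d\rangle+\tfrac12\langle g(w')-g(w),d\rangle<-\tfrac12(\lambda-L_1)\Delta^2.\tag{12}$$
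Moreover, $\langle T(w')-T(w),d\rangle\ge(1-L_1/\lambda)\Delta^2>0$. So $T(w')$ also lies strictly beyond the facet.

Start from $x^0$ in the interior of a cell, and follow the polygonal path that moves toward the target of its current cell. By the preceding paragraph, the path passes transversally through the relative interior of each facet that it meets. By (12), it never returns to a cell. It therefore has finitely many segments. It ends either at a target inside its own cell, or at a point that lies on two threshold hyperplanes.

The second ending occurs only for a null set of $x^0$. To see this, let $E$ be an affine subspace of codimension two inside a threshold hyperplane. It contains no target. All segments toward $T(w)$ that meet $E$ lie in the hyperplane spanned by $E$ and $T(w)$. That hyperplane is not a threshold hyperplane, because it contains $T(w)$. Its intersection with the hyperplane of the entry facet is thus empty or again has codimension two. Tracing back through each of the finitely many possible sequences of cells places the exceptional $x^0$ in a finite union of hyperplanes.

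Fix any other $x^0$. Inside a cell, the iterates move along a segment toward the target, in steps of length $O(\rho)$. Near the polygonal path, the exit point depends continuously on the entry point and lies in the relative interior of a facet. By induction on the segments, for small $\rho$ the iterates cross the same facets in the same order. They then remain in the last cell, by convexity. Inequality (12) applies to each jump. ∎

**Proof of Lemma 1.** Take an optimal tree rooted at $w'$, and let $w=v_0\to\dots\to v_\ell=w'$ be its path from $w$. Reversing this path gives a tree rooted at $w$. The cost changes by
$$-\sum_{i<\ell}\tfrac12\langle g(v_i)+g(v_{i+1}),v_{i+1}-v_i\rangle\le f(w)-f(w')+\mathcal D .$$
Hence $V(w)-V(w')\le f(w)-f(w')+\mathcal D$. Exchanging $w$ and $w'$ gives the other inequality. ∎

**Proof of Lemma 2.** We prove the second assertion first. Let $w=w^r$ and $k=r'-r$. If the first jump after $r$ occurs at $r'$, some coordinate $j$ crosses a threshold adjacent to $w_j$. By symmetry, suppose it is the upper one. Then
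$$x_j^r-w_j\le\Delta/2\le x_j^{r'}-w_j.$$
By (8),
$$Y_j^{r'}-a^kY_j^r\ge(1-a^k)\Delta/2-O(\eta_t).$$
The left side is independent of $\mathcal F_r$. Apply (9) with $A=1-a^{2k}$ and $B=1-a^k$. The resulting exponent is
$$\kappa\,\frac{1-a^k}{1+a^k}\ge\kappa\,\frac{1-a}{1+a}=\gamma .$$
A union bound over coordinates and signs proves the assertion.

Now let $\varphi_t$ be the probability of a jump at $t$. Either no jump occurs in $(t-N,t)$, or there is a last one. By Lemma 6 and the second assertion,
$$\varphi_t\le t^{-\kappa+o(1)}+t^{-\gamma+o(1)}\sum_{t-N<r<t}\varphi_r .$$
For any $\kappa'\in(0,\kappa)$ and large $t$, this gives
$$t^{\kappa'}\varphi_t\le1+\tfrac12\max_{r<t}r^{\kappa'}\varphi_r .$$
Hence $t^{\kappa'}\varphi_t$ is bounded. ∎

**Proof of Lemma 3.** Put $t_0=t-N$. The coordinates of $Y^t-a^NY^{t_0}$ have variance $(1+O(N/t))\varsigma_t^2$. Rescale this vector by a factor $1+O(N/t)$ to obtain $Z\sim\mathcal N(0,\varsigma_t^2I)$, which is independent of $\mathcal F_{t_0}$. Define
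$$\hat x=w^{t_0}-\frac{\eta_t}{\rho}\,g(w^{t_0})+Z .$$
Let $\mathcal E$ be the union of the following four events.

- **(a)** There are at least two jumps in $[t-2N,t]$.
- **(b)** $\mathcal B_r\cap\mathcal B_t$ holds for some $r\in(t_0,t)$.
- **(c)** $\max\{\|Y^{t_0}\|,\|Y^t\|\}>\log t$, or $\|g^r-g(w^r)\|>r^{-\epsilon}$ for some $r\in[t_0,t)$.
- **(d)** Some coordinate of $\hat x$ is within $t^{-\epsilon/2}$ of a threshold.

By Lemmas 2 and 6, events (a) and (b) have probability at most $t^{-\kappa-\gamma+o(1)}$. The probability of (c) decays faster than every power of $t$. Given $\mathcal F_{t_0}$, each coordinate of $\hat x$ is Gaussian, with mean at distance at least $\Delta/2-O(\eta_t)$ from all thresholds. By (5), its density near the thresholds is at most $t^{-\kappa+o(1)}$. So (d) has probability at most $t^{-\kappa-\epsilon/2+o(1)}$. Fix $0<\nu<\min\{\gamma,\epsilon/2\}$, and note that $\gamma\le\kappa$. Then $\mathbb P(\mathcal E)=O(t^{-\kappa-\nu})$.

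We claim that outside $\mathcal E$, for all $w\ne w'$,
$$\big(w^{t-1},w^t\big)=(w,w')\iff\big(w^{t_0},\mathrm{proj}_{\mathcal Q}(\hat x)\big)=(w,w').\tag{13}$$

Suppose first that no jump occurs in $(t_0,t)$. Then $w^{t-1}=w^{t_0}$. Since (c) fails and $\eta_r/\eta_t=1+O(N/t)$ for $r\in[t_0,t]$, formula (8) gives
$$\|x^t-\hat x\|=O\big(t^{-\epsilon}+Nt^{-1}\log t\big)=o(t^{-\epsilon/2}).$$
Since (d) fails, $w^t=\mathrm{proj}_{\mathcal Q}(\hat x)$, and (13) follows.

Suppose next that a jump occurs at some $r\in(t_0,t)$. Since (a) fails, it is the only jump in $[t-2N,t]$. So the left side of (13) is false, and $\mathcal B_r$ holds by Lemma 6. Since (b) fails, $\mathcal B_t$ fails. Since (c) fails, $\hat x-w^{t_0}=Y^t+O(\eta_t)$. For $C_0$ large enough, it follows that $\mathrm{proj}_{\mathcal Q}(\hat x)=w^{t_0}$. So the right side is false as well, which proves the claim.

Given $w^{t_0}=w$, formula (6) is the probability that $\hat x$ lies beyond the threshold between $w$ and a neighbor $w'$. By (9) and the independence of the coordinates of $Z$, the probability of lying beyond two thresholds is at most $t^{-2\kappa+o(1)}$. Thus, for all $w'\ne w$,
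$$\mathbb P\big(\mathrm{proj}_{\mathcal Q}(\hat x)=w'\mid w^{t_0}=w\big)=q_t(w,w')+O(t^{-2\kappa+o(1)}).$$
Also $q_t(w,w')\le t^{-\kappa+o(1)}$ by (9), and $|p_{t_0}(w)-p_{t-1}(w)|\le t^{-\kappa+o(1)}$ by Lemma 2. Together with (13), these bounds give
$$\mathbb P(w^{t-1}=w,\ w^t=w')=p_{t-1}(w)\,q_t(w,w')+O(t^{-\kappa-\nu}).$$
Adding the flows into a state and subtracting the flows out of it proves the lemma. ∎

**Proof of Lemma 4.** The ratio $\eta_t/\varsigma_t$ is constant in $t$. Hence the argument of $\bar\Phi$ in (6) is
$$z_t=\sqrt{2\kappa\log(t+2)}+\text{const}.\tag{14}$$
Since $\eta_t/(\rho\varsigma_t^2)=\beta_t$, expanding the square gives
$$\tfrac12z_t^2=\kappa\log(t+2)+\tfrac12\beta_t\langle g(w),w'-w\rangle+O(1).$$
The first assertion follows from $\bar\Phi(z)\asymp z^{-1}e^{-z^2/2}$ for $z\ge1$.

Every spanning tree has $|\mathcal Q|-1$ edges, so the factor $t^{-\kappa}(\log t)^{-1/2}$ cancels in the tree theorem. There are finitely many trees, so the sum over those rooted at $w$ is comparable to its largest term. After the cancellation, that term is comparable to $e^{-\beta_tV(w)}$. Normalizing gives the second assertion. ∎

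**Proof of Theorem 3.** *Part 1.* Here $\kappa<1$. Choose $\theta>0$ with $4\theta<\min\{\nu,1-\kappa\}$, and let $m=\lceil t^{\kappa+\theta}\rceil$. By (14), for $r\in[t-m,t]$ the entries of $P_r-P_t$ are at most
$$m\,t^{-1-\kappa+o(1)}=t^{\theta-1+o(1)}$$
in absolute value. Stochastic matrices do not increase the $\ell_1$ norm of row vectors. Iterating Lemma 3 therefore yields
$$\|p_t-p_{t-m}P_t^m\|_1\le m\cdot O\big(t^{-\kappa-\nu}+t^{\theta-1+o(1)}\big)=O(t^{-\theta}).\tag{15}$$

Let $R$ be the diameter of the neighbor graph, and put $m_0=\lceil t^{\kappa-\theta/R}\rceil$. By Lemma 4, all rates between neighbors equal $t^{-\kappa+o(1)}$. In particular, the $m_0$-th power of the smallest diagonal entry of $P_t$ tends to one. Any two states are joined by a path of length $\ell\le R$. Choosing the $\ell$ times at which the chain moves gives
$$P_t^{m_0}(w,w')\ge\frac12\binom{m_0}{\ell}t^{-\ell\kappa-o(1)}\ge t^{-\theta-o(1)} .$$
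By Doeblin's argument, each block of $m_0$ steps contracts the distance to $\pi_t$ by a factor at most $1-t^{-\theta-o(1)}$. The $m$ steps contain $t^{\theta+\theta/R+o(1)}$ blocks. So $\|p_{t-m}P_t^m-\pi_t\|_1$ decays faster than every power of $t$.

With (15), this gives $\|p_t-\pi_t\|_1=O(t^{-\theta})$. By Lemma 4, $\pi_t(w)\ge e^{-O(\sqrt{\log t})}=t^{-o(1)}$. Hence $p_t(w)/\pi_t(w)\to1$ for every $w$, and Lemma 4 completes Part 1.

*Part 2.* Here $\kappa>1$. By Lemma 2 and the Borel–Cantelli lemma, there are almost surely finitely many jumps.

Fix $w\in\mathcal Q$, and choose $\varepsilon\in(0,\Delta/4)$ with $\kappa(1-4\varepsilon/\Delta)^2>1$. For $t>r$, the coordinates of $Y^t-a^{t-r}Y^r$ have variance at most that of the coordinates of $Y^t$. By (9) and a union bound over $t$, for large $r$ the event
$$\|Y^t-a^{t-r}Y^r\|_\infty<\Delta/2-2\varepsilon\quad\text{for all }t>r$$
has positive probability. It is independent of $\mathcal F_r$. The vector $x^r$ has full support, so $\|x^r-w\|_\infty\le\varepsilon$ with positive probability as well.

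Take $r$ so large that the last sum in (8) is at most $\varepsilon$ in norm. On the intersection of the two events, (8) shows by induction that $\|x^t-w\|_\infty<\Delta/2$ for all $t\ge r$. Hence $w$ is the limit with positive probability. ∎

**Proof of Proposition 1.** Choose neighbors $w$ and $w'=w+d$, differing in coordinate $j$, for which (1) fails. Pick $\zeta_j$ such that
$$I_1=f(w')-f(w)+\zeta_jd_j\qquad\text{and}\qquad I_2=\tfrac12\langle g(w)+g(w'),d\rangle+\zeta_jd_j$$
have strictly opposite signs. For $i\ne j$, set $\zeta_i=-Mw_i$ with $M$ large. The perturbed loss then has a unique minimizer. It is $w$ if $I_1>0$, and $w'$ if $I_1<0$.

In the coarse potential of $g+\zeta$, the coefficient of $M$ in the cost of an edge is $-1$ if the edge moves toward the pair $\{w,w'\}$. It is $+1$ if the edge moves away from the pair, and $0$ if it changes coordinate $j$. Consider trees rooted at $w$ or at $w'$. The total coefficient is smallest exactly when every state outside the pair moves toward it and the non-root member of the pair moves to the root. Every such choice of edges forms a tree, so for large $M$ the optimal trees are of this kind.

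The best choices for the states outside the pair are the same for both roots. Therefore
$$V(w')-V(w)=\tfrac12\langle g(w)+\zeta,d\rangle-\tfrac12\langle g(w')+\zeta,-d\rangle=I_2 .$$
Since $I_1I_2<0$, the minimizer of the perturbed loss does not minimize $V$. The claim follows from Theorem 3. ∎

**Proof of Proposition 2.** Put $S_t=\sum_{r<t}\eta_r$. Then
$$x^t=x^0-\sum_{r<t}\eta_rg(w^r)-M_t,$$
where $M_t$ is a martingale. Since the learning rates are bounded, $\mathbb E\|M_t\|^2=O(\sum_{r<t}\eta_r^2)=O(S_t)$. If $\mathbb P(w^t=w^\circ)\to1$, it follows that $x^t/S_t\to-g(w^\circ)$ in probability.

If $g_j(w^\circ)>0$, then $x_j^t\to-\infty$ in probability, so $w_j^\circ$ is the lowest level. If $g_j(w^\circ)<0$, it is likewise the highest level. Every term of the inner product in (7) is therefore nonnegative. ∎
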